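\documentclass[a4paper,10pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Sx}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{A Radius-Weighted Estimator and a Logarithmic Barrier\\
for High-Dimensional Tail Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimate of a spectral measure should be nonnegative and obey the moment
constraints. We study the cost of these requirements when the dimension $d$
grows with the sample size $n$ and the error is measured uniformly over the
Pickands functions of all $s$-variate margins. Weighting rank-based
pseudo-angles by their pseudo-radii gives an explicit spectral measure with
error $O\{\log s/\log(n/\log d)\}$, under a second-order condition on those
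margins. For fixed $s$ and $d=n^\gamma$, $\gamma>0$, no polynomial-time
estimator with nonnegative weights has a worst-case rate better than
$1/\log n$, unless NP has polynomial-size circuits. Under the non-uniform
exponential time hypothesis, $d=(\log n)^{1+\gamma}$ is enough. This holds even
if all $s$-variate margins are exactly max-stable. In that case the rate
$(\log n/n)^{1/2}$ is attainable with unlimited computing time and, for $s=2$,
in polynomial time with signed weights. For $d=n^\gamma$ with $\gamma>1$, and
under the same hypothesis on NP, the barrier persists for jointly max-stable
data and has the exact order $\log s/\log n$ for all $2\le s\le n$.
\end{abstract}

\section{Introduction}

Dependence between the extremes of $d$ variables is described by a spectral
measure, a probability measure on the unit simplex whose mean is the
barycenter. An estimate with these properties defines an extreme value
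distribution, from which one can simulate and compute coherent probabilities.
Considerable effort has therefore gone into estimators that are themselves
spectral measures.

In dimension two, Einmahl and Segers (2009) impose the moment constraint on the
empirical spectral measure of Einmahl et al.\ (2001) by empirical likelihood.
De Carvalho et al.\ (2013) obtain the same limit law from Euclidean likelihood.
They gain an explicit formula by letting the weights be negative, and find that
this concession matters little. In general dimension, Gudendorf and Segers
(2012) project a pilot estimator onto the spectral measures supported by a
grid, whose size grows rapidly with $d$, and Cl\'emen\c{c}on et al.\ (2023)
prove concentration bounds for the unconstrained empirical measure. For large
$d$, all low-dimensional margins can be estimated simultaneously at a cost that
is logarithmic in $d$ (Goix et al., 2015; B\"ucher et al., 2026), but the
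estimates need not be the margins of any one model. Models with $d>n$ have been
fitted under structural assumptions (Boulin and B\"ucher, 2025).

We ask how well a computable estimator with nonnegative weights can fit all
$s$-variate margins when no such structure is assumed. We first give an explicit
spectral measure which needs no threshold and which, for fixed $s$ and under a
second-order condition, is consistent whenever $\log d=o(n)$. It is the maximum
Euclidean likelihood estimator based on all $n$ pseudo-angles whenever these are
linearly independent. Its error bound is only logarithmic. Our main result is
that, under standard hypotheses of complexity theory, this is the best
worst-case rate for every polynomial-time method, including methods that only
simulate from the fitted measure. Under the exponential time hypothesis for
circuits, the barrier appears at dimension $(\log n)^{1+o(1)}$. Polynomial rates
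are attainable if computing time is unlimited or, for bivariate margins, if
negative weights are allowed. So in high dimension the concession made by
Euclidean likelihood changes the sample size that a feasible method needs for
accuracy $\eps$ from exponential to polynomial in $1/\eps$.

The closest hardness result in extreme value theory is that of Jan\ss en et
al.\ (2023), who show that recognizing tail dependence matrices is NP-complete.
Kurkin et al.\ (2026) show that it is hard to construct a sampler from
prescribed low-order moments of a binary vector. Neither result concerns
estimation from a sample, and for binary vectors the empirical distribution
solves that problem at once. Ullman and Vadhan (2020) use probabilistically
checkable proofs to show that matching two-way marginals becomes hard when
privacy forbids copying the sample, and we borrow their way of encoding proofs
in margins. Here the sample may be copied, and the obstacle is the homogeneity
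of extreme value models. For related hardness of learning to sample from Ising
models, see Risteski and Vuong (2026).

Section~\ref{sec:back} sets out the statistical and computational framework.
The estimator is defined in Section~\ref{sec:est} and the rates are stated in
Section~\ref{sec:theory}, followed by a discussion in Section~\ref{sec:disc}.
Appendix~\ref{app:up} proves the upper bounds and Appendix~\ref{app:low} the
lower bounds.

\section{Background}\label{sec:back}

Let $X_1,\dots,X_n$ be independent random vectors in $\mathbb{R}^d$ with common
law $P$ and continuous margins $F_1,\dots,F_d$, where $n,d\ge2$. Put
$U_{ij}=1-F_j(X_{ij})$ and
\[
 D(u)=\Pr[U_{1j}<u_j\text{ for some }j],\qquad u\in[0,1]^d .
\]
For a finite signed measure $G$ on the unit simplex $\Sx\subset[0,1]^d$, let
\[
 \ell_G(x)=d\int_{\Sx}\max_j(x_jw_j)\,\dd G(w),\qquad x\in[0,\infty)^d .
\]
A \emph{spectral measure} is a probability measure $H$ on $\Sx$ such that
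\begin{equation}\label{eq:mom}
 \int_{\Sx}w_j\,\dd H(w)=1/d,\qquad j=1,\dots,d .
\end{equation}
We assume that $P$ has a spectral measure $H$, meaning that
$tD(x/t)\to\ell_H(x)$ as $t\to\infty$ for all $x$.

For $2\le s\le d$, let $\Sx_s$ be the set of points of $\Sx$ with at most $s$
nonzero coordinates. The loss is
\[
 \Delta_s(G,H)=\sup_{x\in\Sx_s}|\ell_G(x)-\ell_H(x)| ,
\]
the largest uniform distance between the Pickands functions of corresponding
$s$-variate margins. For two spectral measures it is at most one.

We use three classes of laws. The class $\mathcal P_s(B,\rho)$, with
$B,\rho>0$, is defined by the second-order condition
\begin{equation}\label{eq:so}
 |tD(x/t)-\ell_H(x)|\le Bt^{-\rho},\qquad t\ge1,\ x\in\Sx_s .
\end{equation}
The class $\mathcal E_s$ consists of the laws that have a spectral measure and
whose $s$-variate margins all have extreme value copulas. For these,
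\begin{equation}\label{eq:ev}
 D(1-e^{-z_1},\dots,1-e^{-z_d})=1-\exp\{-\ell_H(z)\}
\end{equation}
whenever $z\ge0$ has at most $s$ nonzero coordinates. The class $\mathcal M$
consists of the max-linear laws, those of $(\max_k a_{kj}Z_k)_{j\le d}$ with
finitely many independent unit Fr\'echet variables $Z_k$, $a_{kj}\ge0$ and
$\sum_ka_{kj}=1$. They are max-stable, and $H$ is carried by the directions of
the vectors $(a_{kj})_{j\le d}$. We have
\[
 \mathcal M\subset\mathcal E_s\subset\mathcal P_s(2,1).
\]
Indeed, for $t\ge2$, \eqref{eq:ev} gives
$-1/(2t)\le tD(x/t)-\ell_H(x)\le1/t$, and for $t\le2$ both terms lie in $[0,1]$.

Let $d=d_n$. A sequence of estimators $\hat H_n$, with values in the
probability measures on $\Sx$, is called \emph{tractable} if there are a
constant $C_0$ and Boolean circuits of size at most $(nd)^{C_0}$ with the
following properties.
\begin{enumerate}
\item The circuit reads the ranks, a fixed binary encoding of each entry
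$X_{ij}$ (for instance a rounded value), and two strings of random bits. The
estimator is a function of the sample and the first string.
\item The circuit outputs a rational point of $\Sx$. Given the sample and the
first string, the law of this point is at least $(nd)^{-C_0}\hat H_n$.
\end{enumerate}
This covers every estimator whose atoms can be listed in polynomial time,
however its nonnegative weights are found, since the circuit can output an atom
at random. It also covers every generative model that can be trained and
sampled in polynomial time. We do not require \eqref{eq:mom} to hold exactly.
Lower bounds for tractable estimators rest on one of two hypotheses.
\begin{itemize}
\item[(H1)] Satisfiability cannot be decided by circuits of polynomial size,
that is, $\mathrm{NP}\not\subset\mathrm{P/poly}$.
\item[(H2)] Satisfiability of 3-CNF formulas with $N$ clauses cannot be decided
by circuits of size $2^{o(N)}$.
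\end{itemize}
The second is the non-uniform version of the exponential time hypothesis
(Impagliazzo et al., 2001).

\section{Radius-Weighted Estimator}\label{sec:est}

Let $r_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$, the largest
value having rank one. For an integer $1\le m<n$, define Pareto scores,
pseudo-radii and pseudo-angles by
\[
 \hat X_{ij}=\frac{n}{\max(r_{ij},m)},\qquad
 \hat R_i=\sum_{j=1}^d\hat X_{ij},\qquad \hat W_i=\hat X_i/\hat R_i .
\]
The choice $m=1$ gives the usual pseudo-angles. A larger $m$ caps the few
largest scores. The estimator is
\begin{equation}\label{eq:est}
 \hat H^{(m)}=\sum_{i=1}^n\hat p_i\,\delta_{\hat W_i},\qquad
 \hat p_i=\frac{\hat R_i}{\hat R_1+\dots+\hat R_n}.
\end{equation}
Each column of ranks is a permutation. Hence every column of scores has the same
sum $nc_n$, where $c_n=\sum_{r=1}^n1/\max(r,m)$. It follows that
$\sum_i\hat p_i\hat W_{ij}=1/d$, so $\hat H^{(m)}$ is a spectral measure for
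every $n$ and $d$. It is tractable, and
\begin{equation}\label{eq:ellhat}
 \ell_{\hat H^{(m)}}(x)=\frac1{nc_n}\sum_{i=1}^n\max_j(x_j\hat X_{ij}).
\end{equation}
This is the spectral representation of de Haan (1984), with the columns of
scores as spectral functions.

The Euclidean likelihood program of de Carvalho et al.\ (2013), written in
dimension $d$ and applied to all $n$ pseudo-angles, is
\[
 \max_{p\in\mathbb{R}^n}\ -\tfrac12\sum_i(np_i-1)^2\qquad\text{subject to}\qquad
 \sum_ip_i\hat W_i=(1/d,\dots,1/d).
\]
Suppose that the $\hat W_i$ are linearly independent, which requires $d\ge n$.
Then $\hat p$ is the only feasible point. Euclidean likelihood, empirical
likelihood and all other Cressie--Read criteria then return \eqref{eq:est}, and
any threshold that discards an observation makes the constraints infeasible.

\section{Large-Sample Theory}\label{sec:theory}

Write $\lambda=\lceil\log(nd)\rceil$ and $\kappa=s\lambda/n$. The letters $C$
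and $c$ denote positive absolute constants, while $C_s$ and $c_s$ may depend on
$s$. Their values may change from line to line.

\begin{theorem}[Upper bound]\label{th:up}
If $P\in\mathcal P_s(B,\rho)$ and $1\le m\le\lambda<n$, then, with probability
at least $1-1/n$,
\[
 \Delta_s(\hat H^{(m)},H)\le C\,\frac{1+B/\rho+\log(s\lambda/m)}{\log(n/m)} .
\]
\end{theorem}

For $m=\lambda$ and fixed $B,\rho$, the bound is of order
$\log s/\log(n/\lambda)$, and the estimator does not depend on $s$, $B$ or
$\rho$. No threshold is needed because every octave of Pareto scores carries
about the same weight in \eqref{eq:ellhat}, and only the octaves near the two
ends are biased or noisy. A similar effect underlies the Cauchy projections of
Indyk (2006).

The sample contains much more information than this rate suggests. The next
result, which combines standard concentration and projection arguments, serves
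as a benchmark.

\begin{theorem}[Faster rates]\label{th:fast}
Let $\kappa\le1$. Put $e_n=(1+B)\kappa^{\rho/(2\rho+1)}$ for the class
$\mathcal P_s(B,\rho)$ and $e_n=\kappa^{1/2}$ for the class $\mathcal E_s$. For
either class there are rank-based estimators of the following kinds, whose
bounds hold with probability at least $1-1/n$ under every law in the class:
\begin{itemize}
\item[(a)] a spectral measure with $\Delta_s\le Ce_n$;
\item[(b)] for $s=2$, a signed measure of total mass one that satisfies
\eqref{eq:mom}, is computable in polynomial time, and has $\Delta_2\le Ce_n$;
\item[(c)] for fixed $s$ and $d\le\log_2n$, a tractable spectral measure with
$\Delta_s\le Ce_n+dn^{-1/d}$.
\end{itemize}
\end{theorem}

Our first lower bound needs no hypothesis on computation.

\begin{theorem}[Measures with $n$ atoms]\label{th:atoms}
If $2\le s\le n$ and $d\ge8n$, there is a law in $\mathcal M$ whose spectral
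measure $H$ satisfies $\Delta_s(G,H)\ge c\log s/\log n$ for every probability
measure $G$ on $\Sx$ supported on at most $n$ points.
\end{theorem}

Thus, for $8n\le d\le\exp(\sqrt n)$, no choice of threshold, norm or nonnegative
weights for the pseudo-angles improves on the worst-case rate of
$\hat H^{(\lambda)}$. The main result applies to all tractable estimators and
to far smaller dimensions.

\begin{theorem}[Logarithmic barrier]\label{th:main}
Fix $s\ge2$ and $\gamma>0$. Assume either that $d=\lfloor n^\gamma\rfloor$ and
(H1) holds, or that $d=\lfloor(\log n)^{1+\gamma}\rfloor$ and (H2) holds. Then
every tractable estimator satisfies
\[
 \limsup_{n\to\infty}\ \sup_{P\in\mathcal E_s}\
 \Pr\Bigl[\Delta_s(\hat H_n,H)>\frac{c_s}{\log n}\Bigr]=1 .
\]
\end{theorem}

In the setting of Theorem~\ref{th:main}, the best rate of a tractable estimator
on $\mathcal E_s$ is therefore $1/\log n$, attained by $\hat H^{(\lambda)}$,
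whereas Theorem~\ref{th:fast}(a) gives $(\log n/n)^{1/2}$. The power of the
logarithm in the dimension is sharp. If $d\le(\log n)^{1-\gamma}$, the bound in
Theorem~\ref{th:fast}(c) decreases faster than every power of $1/\log n$.

In the laws that prove Theorem~\ref{th:main}, the joint tail becomes homogeneous
only beyond the range of the sample. When $d$ is a power of $n$ larger than one,
even exact joint max-stability does not help.

\begin{theorem}[Max-stable data]\label{th:ms}
Assume (H1). Let $d=\lfloor n^\gamma\rfloor$ with $\gamma>1$, and let $s=s_n$ be
any sequence with $2\le s\le n$. Then every tractable estimator satisfies
\[
 \limsup_{n\to\infty}\ \sup_{P\in\mathcal M}\
 \Pr\Bigl[\Delta_s(\hat H_n,H)>c\,\frac{\log s}{\log n}\Bigr]=1 .
\]
\end{theorem}

This matches Theorem~\ref{th:up} in both $s$ and $n$. For
$s=\lfloor n^a\rfloor$ with $0<a<1$, it shows that no tractable estimator is
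uniformly consistent, although Theorem~\ref{th:fast}(a) gives a polynomial rate.
All laws in the lower bounds have unit Fr\'echet margins, so knowledge of the
margins does not change the conclusions.

\section{Discussion}\label{sec:disc}

Some hypothesis on computation is needed in Theorems~\ref{th:main}
and~\ref{th:ms}. For fixed $s$, the linear program in the proof of
Theorem~\ref{th:fast}(c), with mesh $1/(nd)$, attains the fast rate in any
dimension. Its basic solutions have polynomially many atoms and bits, so finding
one with a prescribed objective value is an NP search problem.

The lower bounds are worst-case statements with unoptimized constants. They show
that a polynomial rate for a feasible high-dimensional model has to come from
assumptions on the joint law, such as a restricted factor or graphical
structure. Regularity of the low-dimensional margins in the sense of
\eqref{eq:so} is not enough. They make no claim about jointly max-stable data
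with $d\le n$.

\appendix

\section{Proofs of the Upper Bounds}\label{app:up}

Let $D_n(u)=n^{-1}\#\{i:r_{ij}<nu_j\text{ for some }j\}$.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/n$, every $u\in[0,1]^d$ with at most $s$ nonzero
coordinates satisfies $|D_n(u)-D(u)|\le C\{(\kappa\|u\|_1)^{1/2}+\kappa\}$.
\end{lemma}

\begin{proof}
We use the relative Vapnik--Chervonenkis inequality (Boucheron et al., 2005,
Theorem~5.1). If a class of sets picks out at most $N$ subsets of any $2n$
points, then, with probability at least $1-\delta$, every set in the class, of
probability $p$ say, has empirical frequency within $C\{(pa)^{1/2}+a\}$ of $p$,
where $a=\log(8N/\delta)/n$. For the sets defining $D(u)$ we have
$N\le\{d(2n+1)\}^s$ and $p\le\|u\|_1$. Apply the inequality with
$\delta=1/(2n)$, once for $s$ and once for $s=1$.

The first application gives the assertion with $U_{ij}<u_j$ in place of
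$r_{ij}<nu_j$. The sets $\{i:U_{ij}<u_j\}$ and $\{i:r_{ij}<nu_j\}$ are nested,
and by the second application their sizes differ by at most
$C\{(\lambda nu_j)^{1/2}+\lambda\}$. Sum over the $j$ with $u_j>0$ and use the
Cauchy--Schwarz inequality.
\end{proof}

Both proofs below take place on the event of Lemma~\ref{lem:conc}.

\begin{proof}[Proof of Theorem~\ref{th:up}]
Put $T=1/\kappa\le n/m$ and $a=1+\log(s\lambda/m)$. If $T\le1$, then
$a\ge\log(n/m)$ and the bound is trivial. Let $T>1$, fix $x\in\Sx_s$, and let
$Q(y)$ be the proportion of $i$ with $\max_j(x_j\hat X_{ij})>y$. By
\eqref{eq:ellhat},
\[
 c_n\ell_{\hat H^{(m)}}(x)=\int_0^{n/m}Q(y)\,\dd y .
\]
The cap changes fewer than $m$ scores in each column, so for $y\ge1$,
\[
 D_n(x/y)-sm/n\le Q(y)\le D_n(x/y)\le1/y .
\]
The intervals $[0,1]$ and $[T,n/m]$ therefore contribute at most $a$ to the
integral. By Lemma~\ref{lem:conc} and \eqref{eq:so},
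\[
 \int_1^T\Bigl|Q(y)-\frac{\ell_H(x)}y\Bigr|\dd y
 \le\int_1^T\Bigl\{\frac{sm}n+C\sqrt{\frac\kappa y}+C\kappa
   +\frac B{y^{1+\rho}}\Bigr\}\dd y\le1+3C+\frac B\rho .
\]
Finally $\log(n/m)\le c_n\le1+\log(n/m)$, so that $0\le c_n-\log T\le a$. As
$\ell_H(x)\le1$, we obtain
$c_n|\ell_{\hat H^{(m)}}(x)-\ell_H(x)|\le2a+1+3C+B/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fast}]
Define a pilot estimator on $\Sx_s$ as follows. For $\mathcal P_s(B,\rho)$ take
$\tilde\ell(x)=tD_n(x/t)$ with $t=\kappa^{-1/(2\rho+1)}$. For $\mathcal E_s$
take $\tilde\ell(x)=-\log\max\{1-D_n(u),e^{-1}\}$ with $u_j=1-e^{-x_j}$. By
Lemma~\ref{lem:conc} and \eqref{eq:so} or \eqref{eq:ev}, we have
$|\tilde\ell-\ell_H|\le Ce_n$ on $\Sx_s$. Since $s/n\le e_n$, errors of order
$s/n$ are harmless, and we round $\tilde\ell$ to multiples of $1/n$.

(a) From a countable $\Delta_s$-dense family of spectral measures, take the
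first $G$ for which $\sup_{\Sx_s}|\ell_G-\tilde\ell|$ is within $1/n$ of its
infimum, and apply the triangle inequality.

(b) Let $\mathbf e_1,\dots,\mathbf e_d$ be the vertices of $\Sx$. For $j<l$, let
$T_{jl}$ be the piecewise linear function on $[0,1]$ that vanishes at $0$ and
$1$ and equals $1-\tilde\ell(b\mathbf e_j+(1-b)\mathbf e_l)$ at the knots
$b=1/n,\dots,(n-1)/n$. If $\alpha_{jlb}$ is the decrease of its slope at $b$,
then $T_{jl}(v)=\sum_b\alpha_{jlb}\min\{(1-b)v,b(1-v)\}$. Because
$\min(y,z)=y+z-\max(y,z)$, the function
\[
 x\mapsto\sum_jx_j-\sum_{j<l}\sum_b\alpha_{jlb}\min\{(1-b)x_j,bx_l\}
\]
equals $\ell_G$ for an explicit signed measure $G$ with at most $nd^2$ atoms.
The identities $\ell_G(\mathbf e_j)=1$ give \eqref{eq:mom}, and their sum gives
$G(\Sx)=1$. On the edge $(j,l)$ of $\Sx$ we have $\ell_G=1-T_{jl}$. The bound
follows because bivariate Pickands functions are $1$-Lipschitz.

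(c) Let $M=\lceil n^{1/d}\rceil$. The grid $\{0,1/M,\dots,1\}^d$ has at most
$n^2$ points $g$. Weights $p_g\ge0$ with $\sum_gp_gg_j=1/d$ for all $j$ define a
spectral measure $G$ with mass $p_g\|g\|_1$ at $g/\|g\|_1$, and
$\ell_G(x)=d\sum_gp_g\max_j(x_jg_j)$. Rounding a draw from $H$ to a neighboring
grid point, without bias, gives such weights with $\Delta_s(G,H)\le d/M$. Choose
the weights to minimize the maximum of $|\ell_G-\tilde\ell|$ over the points of
$\Sx_s$ whose coordinates are multiples of $1/n$. This is a linear program of
polynomial size. Those points form an $s/n$-net for $\|\cdot\|_1$, and $\ell_G$
and $\ell_H$ are $1$-Lipschitz for this norm. Hence
$\Delta_s(G,H)\le Ce_n+d/M$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:low}

Throughout, $G$ is a probability measure on $\Sx$ with $\Delta_s(G,H)\le\eps$,
and $\av f=d\int f\,\dd G$. In particular $|\av{w_j}-1|\le\eps$. Suppose that
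$f(w)=\sum_k\alpha_k\max_j(x_j^kw_j)$, where each $x^k\ge0$ has at most $s$
nonzero coordinates. By homogeneity,
\begin{equation}\label{eq:null}
 f=0\ \ H\text{-almost everywhere}\quad\Longrightarrow\quad
 |\av f|\le\eps\sum_k|\alpha_k|\,\|x^k\|_1 .
\end{equation}
The function $(aw_j-bw_l)_+=\max(aw_j,bw_l)-bw_l$ is of this form for
$a,b\ge0$. By inclusion--exclusion, so is a minimum of at most $s$ nonnegative
multiples of coordinates.

We also use an elementary inequality. For nonnegative numbers $h$ and
$z_\sigma$, with $z^*=\max_\sigma z_\sigma$,
\begin{equation}\label{eq:hot}
 (h-z^*)_++\Bigl(\sum_\sigma z_\sigma-z^*\Bigr)
 \le h-\sum_\sigma(h\wedge z_\sigma)
   +2\sum_{\sigma<\sigma'}(z_\sigma\wedge z_{\sigma'}).
\end{equation}
Indeed, $e=\sum_\sigma z_\sigma-z^*$ is at most
$\sum_{\sigma<\sigma'}z_\sigma\wedge z_{\sigma'}$, and
$\sum_\sigma h\wedge z_\sigma\le h\wedge z^*+e$.

\subsection{The logarithmic barrier}

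We reduce from graph coloring, in the following form. There are constants $K$
and $\beta>0$ and a polynomial-time map from 3-CNF formulas with $N$ clauses to
simple graphs $(V,E)$ with $N(\log N)^{O(1)}$ edges and degrees between $1$ and
$K/2$. If the formula is satisfiable, the graph has a proper 3-coloring.
Otherwise every 3-coloring leaves more than a fraction $\beta$ of the edges
monochromatic. The gap is due to Petrank (1994). The size bound, needed only
under (H2), follows by applying the linear-size reductions of Papadimitriou and
Yannakakis (1991) and Bogdanov et al.\ (2002) to the quasi-linear
probabilistically checkable proofs of Dinur (2007).

We construct a law whose $s$-variate margins force any homogeneous model to
contain nearly proper colorings, but whose samples can be simulated without
knowing one. Hiding a coloring by permuting its colors and splitting it into
random shares is a device from zero-knowledge proofs (Goldreich et al., 1991;
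Dwork et al., 1992).

\begin{proof}[Proof of Theorem~\ref{th:main}]
In Steps 1--5, $(V,E)$ is a 3-colorable graph as above. Colors are elements of
$\mathbb Z_3$.

\emph{Step 1: random colorings.} Say that a law on colorings has parameter
$\theta$ if, on every edge, the law of the two colors is a mixture of the uniform
law on distinct pairs, with weight $\theta$, and the uniform law on all pairs.
The uniform law $Q_0$ on colorings has parameter $0$. A fixed proper coloring
with randomly permuted colors has a law $Q_*$ with parameter $1$.

Split $E$ greedily into $K$ matchings and choose one uniformly. Give each of its
edges a uniform pair of distinct colors and each remaining vertex a uniform
color, all independently. This law $Q_1$ has parameter $1/K$. Thus, for
$0\le\theta\le1/K$, the mixture
\begin{equation}\label{eq:mix}
 (1-K\theta)Q_0+K\theta Q_1
\end{equation}
has parameter $\theta$ and involves no proper coloring.

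Let $\Omega=\{1,\dots,s\}^3$. A \emph{sharing} of a coloring $\chi$ is an array
$\xi\in\mathbb Z_3^{V\times\Omega}$ with $\sum_\omega\xi_{u,\omega}=\chi_u$ for
all $u$. Given $\chi$, we draw $\xi$ uniformly among its sharings. The rows are
then independent, and any proper subset of the entries in a row is uniform. A
\emph{block} is a triple
$b=(e,\alpha,i)\in E\times\{1,2,3\}\times\{1,\dots,s\}$. Its cells are the pairs
$(u,\omega)$ with $u\in e$ and $\omega_\alpha=i$. The restriction $\xi_b$ of
$\xi$ to these cells is uniform on $q=3^{2s^2}$ values $\sigma$, whatever the
law of $\chi$.

\emph{Step 2: the law $P$.} Let $m=\lceil2\log_2n\rceil$,
$\mathcal W=[2^{-m},2^m)$ and $\eta=1/(2mK)$. For $\zeta>0$ put
\[
 J(\zeta)=\eta\,\#\{i\in\mathbb Z:i\ge0,\ 2^i\zeta\in\mathcal W\}.
\]
Then $0\le J\le1/K$, $J$ vanishes on $[2^m,\infty)$, and
$J(\zeta)-J(2\zeta)=\eta\,I(\zeta\in\mathcal W)$. We use four types $\tau$, each
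with an intensity $\mu_\tau$, a vector $a^\tau\in[0,1]^3$ and a function
$\theta_\tau$:
\[
\begin{array}{c|c|c|c}
 \tau&\mu_\tau&a^\tau&\theta_\tau(\zeta)\\\hline
 0&\eta&(0,0,1)&I(\zeta\notin\mathcal W)\\
 1&1&(1,0,1)&\{1/K-J(2\zeta)\}/2\\
 2&1&(0,1,1)&\{1/K-J(2\zeta)\}/2\\
 3&1&(1/2,1/2,1)&J(\zeta)
\end{array}
\]
For each type, independently, take a Poisson process of radii $\zeta$ with
intensity $\mu_\tau\zeta^{-2}\dd\zeta$. Mark each radius independently with a
sharing $\xi$ of a coloring with parameter $\theta_\tau(\zeta)$. We use $Q_*$
when $\tau=0$ and $\zeta\notin\mathcal W$, and \eqref{eq:mix} in all other
cases. Map $(\zeta,\tau,\xi)$ to the point $\Pi(\zeta,\tau,\xi)$ with coordinates
\[
 t_{\tau'}=\zeta\,I(\tau'=\tau)\quad(\tau'=0,\dots,3),\qquad
 z_{b,\sigma}=\zeta a^\tau_\alpha\,I(\xi_b=\sigma)\quad(b=(e,\alpha,i)).
\]
The componentwise maximum of all these points has Fr\'echet margins, with scales
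$\eta$, $1$, $3/(2q)$ or $(3+\eta)/q$. Divide each coordinate by its scale.
Provided that
\begin{equation}\label{eq:dim}
 4+3sq|E|\le d ,
\end{equation}
we can append independent unit Fr\'echet coordinates to obtain a law $P$ on
$\mathbb{R}^d$.

Define $P_\infty$ in the same way, with $J\equiv0$ and with $Q_*$ for all points
of type $0$. Its marks do not depend on the radius, so it is max-stable. Let $H$
be its spectral measure. The two constructions agree for $\zeta\ge2^m$, so their
exponent measures agree outside a bounded set. Hence $P$ has spectral measure
$H$ too.

\emph{Step 3: $P$ and $P_\infty$ have the same $s$-variate margins.} Fix $s$
coordinates. Suppose first that, for each $\alpha$, some $i$ does not occur
among their blocks $(e,\alpha,i)$. Then some $\omega\in\Omega$ occurs in none of
their cells. The entries of $\xi$ involved are independent and uniform, so the
margin does not depend on the laws of the colorings.

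Otherwise the coordinates belong to blocks $(e_i,\alpha,i)$, $i=1,\dots,s$, with
a common $\alpha$. A full row of $\xi$ is involved only for vertices in
$\bigcap_ie_i\subset e_1$. The joint law of the $s$ blocks is therefore a fixed
affine function of the parameter $\theta$. Given $\xi$, the coordinates depend on
$(\zeta,\tau)$ only through $y=\zeta a_\alpha^\tau$, which has intensity
$\mu_\tau a_\alpha^\tau y^{-2}\dd y$ on $(0,\infty)$. So the exponent measure of
the margin depends on the laws of the colorings only through the function
\[
 y\mapsto\sum_{\tau:\,a^\tau_\alpha>0}\mu_\tau a_\alpha^\tau\,
 \theta_\tau(y/a_\alpha^\tau).
\]
For $\alpha=1,2$ this equals $\{1/K-J(2y)\}/2+J(2y)/2=1/(2K)$. For $\alpha=3$ it
equals
\[
 \eta\,I(y\notin\mathcal W)+1/K-J(2y)+J(y)=\eta+1/K .
\]
The same constants arise for $P_\infty$. Hence $P\in\mathcal E_s$.

\emph{Step 4: rounding an approximating measure.} For $w\in\Sx$, let $t_\tau$ and
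$z_{b,\sigma}$ now denote the corresponding coordinates of $w$ multiplied by
their scales, all of which are at most one. For $H$-almost every $w$, the vector
$(t,z)$ is either zero or a point $\Pi(\zeta,\tau,\xi)$, whose coloring is proper
if $\tau=0$.

We round an arbitrary $w$ as follows, breaking ties in a fixed way. Let
$\bar\zeta=\max_\tau t_\tau$ be attained at $\bar\tau$, and put
$y_\alpha=\bar\zeta a_\alpha^{\bar\tau}$. Let $z_b^*=\max_\sigma z_{b,\sigma}$
be attained at $\sigma_b$. Fix an edge $e(u)$ at each vertex $u$, and let
$\bar\xi_{u,\omega}$ be the entry of $\sigma_{(e(u),3,\omega_3)}$ in the cell
$(u,\omega)$. Let $\chi^w$ be the coloring shared by $\bar\xi$, and put
$(\bar t,\bar z)=\Pi(\bar\zeta,\bar\tau,\bar\xi)$. We claim that, for every
coordinate,
\begin{equation}\label{eq:round}
 \av{|t_\tau-\bar t_\tau|}\le C_s\eps,\qquad
 \av{|z_{b,\sigma}-\bar z_{b,\sigma}|}\le C_s\eps .
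\end{equation}

By \eqref{eq:null}, $\av{t_\tau\wedge t_{\tau'}}\le4\eps$ for $\tau\ne\tau'$,
which gives the first bound. Likewise,
\begin{equation}\label{eq:clash}
 \av{z_{b,\sigma}\wedge z_{b',\sigma'}}\le4\eps
 \quad\text{if $\sigma$ and $\sigma'$ differ in a cell common to $b$ and $b'$},
\end{equation}
which includes the case $b=b'$. Fix $b=(e,\alpha,i)$. With
$h=a_\alpha^\tau t_\tau$ and $z_\sigma=z_{b,\sigma}$, the right side of
\eqref{eq:hot} vanishes $H$-almost everywhere. Using \eqref{eq:null} and summing
over $\tau$, we get
\[
 \av{(y_\alpha-z_b^*)_+}+\Bigl\langle\sum_\sigma z_{b,\sigma}-z_b^*\Bigr\rangle
 \le C_s\eps .
\]
The function $\sum_\sigma z_{b,\sigma}-\sum_\tau a_\alpha^\tau t_\tau$ also
vanishes $H$-almost everywhere. With the first bound in \eqref{eq:round}, this
gives $\av{z_b^*}\le\av{y_\alpha}+C_s\eps$. Consequently
$\av{|z_b^*-y_\alpha|}\le C_s\eps$.

If $\sigma_b\ne\bar\xi_b$, then $\sigma_b$ and $\sigma_{b'}$ differ in a common
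cell for one of the at most $2s$ blocks $b'=(e(u),3,i')$ with $u\in e$. Since
$y_\alpha\le y_3$, we then have
\[
 y_\alpha\le z_{b,\sigma_b}\wedge z_{b',\sigma_{b'}}
 +|z_b^*-y_\alpha|+|z_{b'}^*-y_3| .
\]
By \eqref{eq:clash}, it follows that
$\av{y_\alpha I(\sigma_b\ne\bar\xi_b)}\le C_s\eps$. The second bound in
\eqref{eq:round} is now a consequence of
\[
 |z_{b,\sigma}-\bar z_{b,\sigma}|\le
 \Bigl(\sum_{\sigma'}z_{b,\sigma'}-z_b^*\Bigr)+|z_b^*-y_\alpha|
 +y_\alpha I(\sigma_b\ne\bar\xi_b).
\]

\emph{Step 5: an accurate measure contains good colorings.} Fix an edge
$e=\{u,u'\}$. For each $\alpha$, values $\sigma_1,\dots,\sigma_s$ of the blocks
$(e,\alpha,1),\dots,(e,\alpha,s)$ determine the colors of $u$ and $u'$. Let
$f_\alpha$ be the sum of $\min_iz_{(e,\alpha,i),\sigma_i}$ over the
$(\sigma_1,\dots,\sigma_s)$ that give equal colors, and let $f=f_3-f_1-f_2$.
Since $a_3^\tau-a_1^\tau-a_2^\tau=I(\tau=0)$,
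\[
 f=t_0\,I(\chi_u=\chi_{u'})\quad\text{at every point }\Pi(\zeta,\tau,\xi),
\]
where $\chi$ is the coloring shared by $\xi$. So $f$ vanishes $H$-almost
everywhere, and $|\av f|\le C_s\eps$ by \eqref{eq:null}. Moreover, $f$ is a
$C_s$-Lipschitz function of at most $C_s$ coordinates. By \eqref{eq:round},
\[
 \av{\bar t_0\,I(\chi_u^w=\chi_{u'}^w)}\le C_s\eps,\qquad
 \av{\bar t_0}\ge\eta-C_s\eps .
\]
Let $v(w)$ be the fraction of edges that are monochromatic under $\chi^w$.
Averaging over $e$ and using Markov's inequality gives
$\av{\bar t_0I(v\le\beta)}\ge\eta-C_s\eps$. Take $\eps=c_s/\log n$, with $c_s$ so
small that this is at least $\eta/2$. As $\bar t_0\le\eta$, we conclude that
\begin{equation}\label{eq:good}
 G\{w:v(w)\le\beta\}\ge1/(2d).
\end{equation}

\emph{Step 6: the reduction.} If the theorem fails, there are a tractable
estimator and $p>0$ such that $\Pr[\Delta_s(\hat H_n,H)\le\eps]\ge p$ for all
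large $n$ and all $P\in\mathcal E_s$. For formulas with $N$ clauses, take the
least $n\ge N$ such that \eqref{eq:dim} holds for all the resulting graphs. Then
$n=N^{O(1)}$ if $d=\lfloor n^\gamma\rfloor$, and $n=2^{o(N)}$ if
$d=\lfloor(\log n)^{1+\gamma}\rfloor$.

Given such a graph, colorable or not, perform the following trial. Generate $n$
observations as in Step~2, but keep only the radii in $\mathcal W$, so that $Q_*$
is never used. Reject if there are more than $n^4$ radii in total. Otherwise run
the circuit of the estimator, and accept if its output $w$ has $v(w)\le\beta$.
An unsatisfiable formula is never accepted.

For a satisfiable formula, couple the simulated sample with a sample from $P$ by
restoring the omitted radii. A radius of at least $2^m$ occurs with probability
at most $4/n$, and more than $n^4$ radii in $\mathcal W$ occur with probability
at most $8/n$. For large $n$, radii below $2^{-m}$ contribute less than $1/n$ to
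every standardized coordinate, so they affect the sample with probability at most
$nde^{-n}$. Thus the circuit receives the sample from $P$ with probability
$1-o(1)$. By \eqref{eq:good} and tractability, the trial accepts with probability
at least $p(nd)^{-C_0}/(4d)$.

The random choices can be made before the graph is given. They consist of the
radii, types, mixture components, indices of matchings, random colors, nonzero
color differences and free shares, together with the appended coordinates and the
bits of the circuit. As in Adleman (1978), a union bound gives polynomially many
fixed trials such that every satisfiable formula with $N$ clauses is accepted by
one of them. In a fixed trial, each entry of the sample is one of polynomially
many fixed real numbers, selected by a polynomial-time computation on the graph.
The encodings and the order of these numbers can be tabulated. We obtain circuits
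of size $n^{O(1)}$ that decide satisfiability, contradicting (H1) or (H2),
respectively.
\end{proof}

\subsection{Averaging trees}

Let $M\ge2$ be a power of two, and let $2^b$ be the largest power of two not
exceeding $\max(2,s-1)$. Then $\log_2s\le b+1\le2b$. Split the root
$A_0=\{1,\dots,M\}$ recursively into $2^b$ equal parts, using fewer parts at the
last level if necessary, until singletons remain. The resulting tree has fewer
than $2M$ nodes $A$, and its depth is
\begin{equation}\label{eq:depth}
 L=\lceil b^{-1}\log_2M\rceil\le1+2\log M/\log s .
\end{equation}

\begin{lemma}\label{lem:tree}
Suppose that a max-linear vector with spectral measure $H$ has, for each node
$A$, a coordinate $|A|^{-1}\max_{k\in A}Y_k$, where $Y_1,\dots,Y_M$ are distinct
factors. Write $w_A$ for the corresponding coordinate of $w$, and
$w_k=w_{\{k\}}$. Then
\[
 \Bigl\langle\Bigl(M^{-1}\sum_kw_k-w_{A_0}\Bigr)_+\Bigr\rangle\le7L\eps,\qquad
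 \av{w_{A_0}}\le M^{-1}\av{\max_kw_k}+7L\eps .
\]
\end{lemma}

\begin{proof}
For a node $A$ with $r$ children $A'$, put $f_A=r^{-1}\sum_{A'}w_{A'}$ and
$g_A=r^{-1}\max_{A'}w_{A'}\le f_A$. We have $f_A=g_A=w_A$ almost everywhere
under $H$. By \eqref{eq:null}, $\av{f_A-g_A}\le2\eps$ and
$\av{w_A-g_A}\le2\eps$. Also $\av{(g_A-w_A)_+}\le5\eps$. For $s\ge3$ this holds
because $r+1\le s$. For $s=2$, bound the function by the sum of
$(w_{A'}/2-w_A)_+$ over the two children. Hence $\av{(f_A-w_A)_+}$ and
$\av{(w_A-g_A)_+}$ are both at most $7\eps$. With sums over internal nodes,
\[
 \frac1M\sum_kw_k-w_{A_0}=\sum_A\frac{|A|}M(f_A-w_A),\qquad
 w_{A_0}\le\frac1M\max_kw_k+\sum_A\frac{|A|}M(w_A-g_A)_+ .
\]
The identity is a telescoping sum. The inequality follows by descending from the
root, always to a child with the largest coordinate. It remains to note that
$\sum_A|A|/M=L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:atoms}]
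Take $2n\le M<4n$, and complete the coordinates in Lemma~\ref{lem:tree} with
independent ones. Let $\eps=\Delta_s(G,H)$. Each atom of $G$ contributes at most
$\max_k\av{w_k}\le1+\eps$ to $\av{\max_kw_k}$. The lemma gives
$1-\eps\le(1+\eps)/2+7L\eps$, so $\eps\ge1/(17L)$. By \eqref{eq:depth},
$L\le7\log n/\log s$.
\end{proof}

Recursive constructions play a similar role in lower bounds for dimension
reduction in $\ell_1$ (Brinkman and Charikar, 2005).

\subsection{Max-stable data}

We use assignment testers, also called probabilistically checkable proofs of
proximity (Ben-Sasson et al., 2006; Dinur, 2007, Definition~2.8 and \S9). There
are absolute constants $q$ and $c$ with the following property. Every Boolean
circuit can be converted in polynomial time into a list of constraints, each on
two variables. The variables are the Boolean inputs of the circuit and auxiliary
variables with at most $q$ values. Every accepted input extends to an assignment
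satisfying all constraints. If an input is at relative Hamming distance $\delta$
from the accepted inputs, every extension violates at least a fraction $c\delta$
of the constraints. By adding dummy variables, we may take the two variables in
each constraint to be distinct.

\begin{lemma}\label{lem:pcp}
There is an absolute constant $\beta>0$ such that, for each $N$, there is a list
of constraints of this kind on a set $V$ of $N^{O(1)}$ variables, with a subset
$V_0$ of Boolean variables, for which the following holds. Every formula $\phi$
described by $N$ bits has a word $y_\phi\in\{0,1\}^{V_0}$, computable in
polynomial time, such that:
\begin{itemize}
\item[(a)] if $\phi$ is satisfiable, some assignment $\pi_\phi$ extends $y_\phi$
and satisfies all constraints;
\item[(b)] if $\pi$ violates at most a fraction $\beta$ of the constraints and
differs from $y_\phi$ on at most a fraction $\beta$ of $V_0$, then a fixed
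polynomial-time decoder maps $\pi$ to a satisfying assignment of $\phi$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a binary code for $N$-bit messages that can be encoded, and decoded from a
constant fraction $\beta_0$ of errors, in polynomial time (Spielman, 1996).
Apply the tester to a circuit that accepts a pair of words exactly when they
encode a formula and one of its satisfying assignments. Let $V_0$ be the
positions of the first word and $y_\phi$ the codeword of $\phi$. Then (a) holds.
In (b), each of the two input words in $\pi$ is within relative distance
$2\beta/c$ of the corresponding word of some accepted pair. Take
$\beta\le\beta_0\min(1,c/2)$. Decoding then recovers that pair, and its formula
must be $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ms}]
Let $\eps=c\log s/\log n$. Suppose that a tractable estimator satisfies
$\Pr[\Delta_s(\hat H_n,H)\le\eps]\ge p>0$ for all large $n$ and all
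$P\in\mathcal M$. Given $N$, take $V$ from Lemma~\ref{lem:pcp}, put $n=N^a$, and
let $M$ be the least power of two with $M\ge4nq|V|/p$. Since $\gamma>1$, we can
fix the integer $a$ so that $4Mq|V|\le d$ and $M\le n^2$ for all large $N$. By
\eqref{eq:depth}, $L\eps\le5c$.

\emph{Step 1: the law.} Let $\phi_1,\dots,\phi_M$ be satisfiable and put
$\pi_k=\pi_{\phi_k}$. Take independent unit Fr\'echet factors $Z_k$ and
$Z_{k,u,\sigma}$, where $k\le M$, $u\in V$ and $\sigma$ is a value of $u$. Define
\[
 Y_k^{u,\sigma}=\begin{cases}Z_k&\text{if }\pi_k(u)=\sigma,\\
 Z_{k,u,\sigma}&\text{otherwise.}\end{cases}
\]
The coordinates of the random vector are
\begin{itemize}
\item $|A|^{-1}\max_{k\in A}Z_k$, for all nodes $A$;
\item $|A|^{-1}\max_{k\in A}Y_k^{u,\sigma}$, for all nodes $A$ if $u\in V_0$, and
only for $A=A_0$ if $u\notin V_0$.
\end{itemize}
There are at most $4Mq|V|$ of them, and we append independent ones up to
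dimension $d$. This law is in $\mathcal M$. Denote the two families of
coordinates of $w$ by $h_A$ and $z_A^{u,\sigma}$. We omit the subscript for the
root and write $k$ for $\{k\}$.

\emph{Step 2: an accurate measure solves half of the formulas.} Let $\pi^w(u)$
maximize $z^{u,\sigma}$ over $\sigma$. Let $v(w)$ be the fraction of constraints
violated by $\pi^w$, and $v_k(w)$ the fraction of $V_0$ on which $\pi^w$ differs
from $\pi_k$. Let $g_u$ be the left side of \eqref{eq:hot} for $h$ and
$(z^{u,\sigma})_\sigma$. The right side vanishes $H$-almost everywhere, so
$\av{g_u}\le C\eps$. For a constraint on $u$ and $u'$,
\[
 h\,I(\pi^w\text{ violates it})\le g_u+g_{u'}
 +\sum_{(\sigma,\sigma')\text{ forbidden}}z^{u,\sigma}\wedge z^{u',\sigma'} .
\]
The last sum vanishes $H$-almost everywhere because every $\pi_k$ satisfies the
constraint. Hence $\av{hv}\le C\eps$, and Lemma~\ref{lem:tree} gives
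$M^{-1}\sum_k\av{h_kv}\le CL\eps$. For $u\in V_0$,
\[
 \frac1M\sum_kh_k\,I\{\pi^w(u)\ne\pi_k(u)\}
 \le\frac1M\sum_k\bigl(h_k-z_k^{u,\pi_k(u)}\bigr)_+
 +\sum_\sigma\Bigl(\frac1M\sum_kz_k^{u,\sigma}-z^{u,\sigma}\Bigr)_+
 +\sum_{\sigma\ne\pi^w(u)}z^{u,\sigma}.
\]
On the right, the first term vanishes $H$-almost everywhere, the second is
controlled by Lemma~\ref{lem:tree}, and the third is at most $g_u$. Averaging
over $u\in V_0$, we find
\[
 M^{-1}\sum_k\av{h_k(v+v_k)}\le CL\eps .
\]
Choose $c\le1/4$ so small that the right side is at most $\beta/8$. Then
$\av{h_k(v+v_k)}\le\beta/4$ for at least half of the indices $k$. For these,
$\av{h_kI(v+v_k\le\beta)}\ge1-\eps-1/4\ge1/2$. Since $h_k\le1$,
Lemma~\ref{lem:pcp}(b) yields
\begin{equation}\label{eq:solve}
 G\{w:\text{the decoder maps $\pi^w$ to a solution of }\phi_k\}\ge1/(2d).
\end{equation}

\emph{Step 3: most solutions leave no trace in the sample.} Let $\Phi$ be any
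nonempty set of satisfiable $N$-bit formulas. Draw $\phi_1,\dots,\phi_M$
uniformly from $\Phi$, draw $k$ uniformly from $\{1,\dots,M\}$, and draw $n$
copies of the factors, all independently. With probability at least $p/2$, the
measure $G=\hat H_n$ satisfies \eqref{eq:solve} for this $k$.

Modify the sample by omitting the term $Y_k^{u,\sigma}$ from the maximum in every
coordinate with $u\notin V_0$. An omitted term is the largest of $M$ independent
unit Fr\'echet variables with probability $1/M$. So the sample changes with
probability at most $nq|V|/M\le p/4$. Running the circuit of the estimator on the
modified sample, and decoding its output, therefore solves $\phi_k$ with
probability at least $\varpi=p(nd)^{-C_0}/(8d)$.

Fix $k$, the other formulas, the factors and the random bits so that the
conditional probability of success, over $\phi_k$, is still at least $\varpi$.
Each column of the modified sample now depends on $\phi_k$ through at most one
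bit of $y_{\phi_k}$. The ranks and encodings of both versions of each column can
be tabulated. We obtain a circuit of size $N^{O(1)}$, with a bound independent of
$\Phi$, that finds satisfying assignments for at least a fraction $\varpi$ of
$\Phi$.

\emph{Step 4: covering.} We finish with a greedy covering argument, as in Fortnow
and Santhanam (2011). Start with all satisfiable $N$-bit formulas, remove those
solved by the circuit of Step~3, and repeat. After $\lceil N/\varpi\rceil$
rounds, none is left. Running all these circuits and checking their outputs
decides satisfiability with a circuit of polynomial size, contradicting (H1).
\end{proof}

\end{document}
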